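\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\LL}{\mathbb{L}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On maxisets of nonparametric tests generated by $\LL_p$-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Besov balls are known to be the maxisets of the classical quadratic tests. We find the maxisets of $\LL_p$-versions of these tests. For $\LL_p$-norms of the empirical process and alternatives separated from the hypothesis in $\LL_q$, we cover all $1\le p,q\le\infty$ and all rates $n^{-r}$, $0<r<1/2$. In particular, the maxisets of the Kolmogorov test for $\LL_2$-separation are weak Besov balls, strictly larger than those of the Cram\'er--von Mises test. We also treat power forms of estimators of Fourier coefficients, $\LL_p$-norms of kernel estimators and $\chi^2$-type statistics. For $p\ge 2$ we show that a component belonging to a maxiset determines the power up to an arbitrarily small error.
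\end{abstract}

\noindent{\it AMS classification:} 62G10, 62G20.\\
{\it Keywords:} maxisets, Kolmogorov test, chi-squared test, weak Besov space, signal detection.

\section{Introduction}

Suppose we observe either independent random variables $X_1,\dots,X_n$ with density $1+f$ on $(0,1)$, or a signal $f\in\LL_2(0,1)$ in Gaussian white noise,
\begin{equation}\label{wn}
dY_n(t)=f(t)\,dt+n^{-1/2}dw(t),\qquad t\in[0,1].
\end{equation}
In both models the hypothesis ${\rm H_0}: f=0$ is tested against
\begin{equation}
{\rm H_n}: f\in V_n(U,c)=\{f\in U:\ \|f\|_q\ge cn^{-r}\},\qquad 0<r<1/2 .
\end{equation}
Here $\|\cdot\|_q$ is the norm of $\LL_q(0,1)$, and $q=2$ unless we say otherwise. In the density model $V_n(U,c)$ includes only those $f$ for which $1+f$ is a density. The maxisets of a test statistic are the largest sets $U$ for which it solves this problem.

Ingster \cite{ing} studied the $\chi^2$, Kolmogorov and Cram\'er--von Mises tests when $U$ is a ball in $\BB^s_{2\infty}$. Ermakov \cite{er17} introduced maxisets of tests. He proved that these balls are the maxisets of quadratic forms of estimators of Fourier coefficients, of $\LL_2$-norms of kernel estimators, of $\chi^2$-tests and of Cram\'er--von Mises tests; see also \cite{er18,er20a}. In \cite{er20b} he showed that balls in $\BB^s_{\infty\infty}$ are the maxisets of the Kolmogorov test when $q=\infty$. Autin, Clausel, Freyermuth and Marteau \cite{au} treated quadratic tests in inverse problems.

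In all these results the exponent $p$ of the statistic equals the exponent $q$ of the separation, and the maxiset is described by linear approximation. Our goal is to remove the restriction $p=q\in\{2,\infty\}$. As far as we know, the maxisets of the Kolmogorov test were not known even for $q=2$ or for total variation separation, $q=1$. We obtain the following results.

For the statistics $\sqrt n\|\hat F_n-F_0\|_p$ we find the maxisets for all $1\le p,q\le\infty$ and all $r$ (Theorem \ref{tF}). They increase strictly with $p$. For $p\ne q$ they are H\"older balls if $p\le 2rq$ and weak Besov balls otherwise. They need not be convex.

For power forms $\sum_j\kappa_{jn}|y_j|^p$ we find the maxisets for all $1\le p<\infty$ (Theorem \ref{tS}). If $p>2$, they depend on the decay of the weights and can contain spatially inhomogeneous Besov balls. The same happens for $\LL_p$-norms of kernel estimators, where the decay is governed by the smoothness of the kernel (Theorem \ref{tK2}).

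For $p<2$ the maxisets of kernel-based and $\chi^2$-type tests are strictly smaller than Besov balls. They are cut out by a Carleson-type condition that does not depend on $p$ (Theorems \ref{tK1} and \ref{tC}).

Some cases are left open. For kernel-based tests with $p>2$ we need an assumption on the kernel, and $\chi^2$-type tests are treated only for $p<2$ and $r>1/4$.

The closest work on other exponents is that of Kock and Preinerstorfer \cite{kp}. For the unweighted $p$-norm of a Gaussian vector of growing dimension they characterized consistency by the function $\omega$ of (\ref{om}), and proved that the set of consistent sequences grows with $p$. Our Lemmas \ref{lS}, \ref{lK} and \ref{lC} are versions of their criterion. Weak Besov spaces are familiar as maxisets of thresholding estimators \cite{cdkp,kep}. Weak-type estimates with power weights on dyadic intervals, and their use in Gagliardo--Nirenberg inequalities, are due to Cohen, Dahmen, Daubechies and DeVore \cite{cddd}. Lemma \ref{lsel} and the sufficiency proofs based on it follow their idea.

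Section 2 contains the definitions. Sections 3, 4, 5 and 6 state the results for the four families of tests, and all proofs are collected in section 7.

We write $\|\cdot\|=\|\cdot\|_2$, and $|E|$ for Lebesgue measure. The letters $c,C$ also denote positive constants that may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. We denote by $\xi$ a standard normal variable and by $\Phi$ its distribution function, and define $x_\alpha$ by $\Phi(x_\alpha)=1-\alpha$.

Functions are expanded as $f=\sum_{j\ge1}\theta_j\phi_j$. In section 3 the orthonormal basis $\phi_j$ is arbitrary. In sections 4--6 all alternatives have zero integral, and $\phi_j$ is a smooth compactly supported orthonormal wavelet basis for such functions. We take periodized Daubechies wavelets in section 4, where $[0,1)$ is regarded as a circle, and the interval wavelets of \cite{cdv} in sections 5 and 6. In the latter case the first $\phi_j$ span the zero-mean part of the coarsest scaling space.

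An index $j=2^l+i$, $0\le i<2^l$, has level $l$ and interval $I_j=[i2^{-l},(i+1)2^{-l})$. We use the following standard properties, with a constant $A$ and with $\nu=1$ except in Theorem \ref{tK2}.

\smallskip\noindent{\bf W1.} There is an interval $I_j^*\supset I_j$, $|I_j^*|\le A/j$, supporting $\phi_j$ and its successive primitives $\phi_j^{(-1)},\dots,\phi_j^{(-\nu)}$. Moreover $\|\phi_j^{(i)}\|_\infty\le Aj^{i+1/2}$ for $|i|\le\nu$.

\smallskip\noindent{\bf W2.} The kernel of the orthogonal projection onto the span of $1,\phi_1,\dots,\phi_{2^l-1}$ is bounded in modulus by $A2^l\one\{|x-y|\le A2^{-l}\}$.

\smallskip
We put $f^{(-i)}=\sum_j\theta_j\phi_j^{(-i)}$. On the interval, $f^{(-1)}(x)=\int_0^xf$. Let $f_{[l]}$ be the sum of the terms of level $l$ and $\theta_{[l]}$ the vector of their coefficients. The intervals $I_j^*$ of one level have bounded overlap, so $\|f_{[l]}\|_q\asymp2^{l(1/2-1/q)}\|\theta_{[l]}\|_{\ell_q}$. Balls in $\BB^s_{q\infty}$ are defined by the norm
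$$
\|f\|_{s,q}=\sup_{l\ge0}2^{l(s+1/2-1/q)}\|\theta_{[l]}\|_{\ell_q},
$$
which is the usual Besov norm if the wavelets are smooth enough.

\section{Main definitions}
\subsection{Inconsistent sequences}
For a statistic $T_n$ we consider tests $L_n=\one\{T_n>t_n\}$ whose type I error probabilities tend to some $\alpha\in(0,1)$. Let $\beta(L_n,f)$ be the type II error probability and $\beta(L_n,V)=\sup_{f\in V}\beta(L_n,f)$. A subsequence of alternatives $f_{n_i}$ is {\it inconsistent} if $\beta(L_{n_i},f_{n_i})\to1-\alpha$ for every $\alpha$ and all such tests.

\subsection{Maxisets}
Some structure must be imposed on $U$ before a largest set can be singled out; see \cite{er17,au}. Following \cite{er18} we use orthosymmetry, but we do not require convexity.

A {\it part} of $f$ is a finite sum $\sum\eta_j\phi_j$ with $|\eta_j|\le|\theta_j|$. A set $U$ is {\it admissible} if it is bounded in $\LL_q$ and contains all parts of its elements. In the density model we require in addition that $\sup_{f\in U}\sup_jj^{1/2}|\theta_j|<\infty$. This holds if $U$ is bounded in $\LL_\infty$. It also holds if all $1+f$, $f\in U$, are densities, since then $\pm\theta_j\phi_j\ge-1$.

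Let $M$ be a functional with values in $[0,\infty]$ that is nondecreasing in each $|\theta_j|$. We say that the sets $U_P=\{M\le P\}$, $P>0$, are the {\it maxisets} of $T_n$ if the following two statements hold.

\smallskip\noindent{\sl i.} For all $P$ and $\alpha$, \ $\lim_{c\to\infty}\limsup_{n\to\infty}\beta(L_n,V_n(U_P,c))=0$.

\smallskip\noindent{\sl ii.} If $U$ is admissible and $\sup_UM=\infty$, then for every $c>0$ there is an inconsistent subsequence of alternatives $f_{n_i}\in U$ with $\|f_{n_i}\|_q=cn_i^{-r}$.

\smallskip
Thus $T_n$ attains the rate $n^{-r}$ on an admissible set if and only if that set lies in some $U_P$. For $q=2$, statement {\sl ii} applies in particular to the set of parts of any single $f\in\LL_2$ with $M(f)=\infty$ (with $f$ bounded in the density model).

\begin{remark}\label{rem}
In \cite{er17} the constant $c$ is prescribed, and one asks for $\limsup\beta(L_n,V_n(U_P,c))<1-\alpha$. We prove this too, for any given $c$ and $P$. In sections 3--5 it holds for every $\alpha$ if $k_n\ge c_0n^{2-4r}$ with $c_0=c_0(c,P)$. In section 6 it holds for a suitable $\alpha$.
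\end{remark}

\subsection{Completely perfect maxisets}
We use this notion of \cite{er17} in the form of \cite[Theorem 4.6]{er18}, but with no lower bound on the norms of the components. The maxisets are {\it completely perfect} if for all $\alpha,\eps,C$ there is $P$ with the following property. Every sequence with $\|f_n\|\le Cn^{-r}$ can be written as $f_n=f_{1n}+f_{2n}$, where $f_{1n}\in U_P$, the two summands have disjoint sets of nonzero coefficients, and for all large $n$
$$
|\beta(L_n,f_n)-\beta(L_n,f_{1n})|\le\eps,\qquad\beta(L_n,f_{2n})\ge1-\alpha-\eps .
$$

\section{Maxisets of power forms}
In sections 3--5 we put
$$
s=\frac r{2-4r},\qquad k_n\asymp n^{2-4r}.
$$
In the model (\ref{wn}) let $y_j=\int\phi_j\,dY_n$ and
$$
T_n=\sum_{j\ge1}\kappa_{jn}|y_j|^p,\qquad1\le p<\infty .
$$
We make one assumption on the weights.

\smallskip\noindent{\bf A.} We have $\kappa_{jn}\asymp\kappa(j/k_n)$ uniformly in $j$ and $n$, where $\kappa:(0,\infty)\to[0,1]$ is nonincreasing and integrable, and $\kappa(1)>0$.

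\smallskip
For real $k\ge1$ put $\tau_j(k)=k^{-s-1/4}\kappa(j/k)^{-1/(p-2)}$, with $\tau_j(k)=\infty$ if $p=2$ or $\kappa(j/k)=0$. Define
\begin{equation}\label{Mk}
M_{p,\kappa}(f)=\|f\|^2+\sup_{k\ge1}k^{2s}\sum_{j>k}\min\{\theta_j^2,\tau_j^2(k)\}.
\end{equation}

\begin{thm}\label{tS}
Assume {\rm A}. If $2\le p<\infty$, the sets $\{M_{p,\kappa}\le P\}$ are the maxisets of $T_n$, and they are completely perfect. If $1\le p<2$, the conclusion of {\sl ii} holds for every admissible set containing a nonzero function.
\end{thm}

For $p=2$ we have $M_{2,\kappa}(f)\asymp\|f\|_{s,2}^2$, which gives back the Besov balls of \cite{er17}.

\smallskip\noindent{\sl Example.} Let $p>2$ and $\kappa(t)=\min\{1,t^{-b}\}$ with $b>1$. Put $a=b/(p-2)$ and $u=2-2s/(s+a+1/4)\in(0,2)$. The bound $\min\{\theta^2,\tau^2\}\le|\theta|^u\tau^{2-u}$ gives
$$
M_{p,\kappa}(f)\le\|f\|^2+\sum_jj^{u(s'+1/2-1/u)}|\theta_j|^u,\qquad s'=s+\frac1{2u}-\frac14 .
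$$
So the maxisets contain the balls of the Besov body $\BB^{s'}_{uu}$. Single basis functions show that these balls are unbounded in $\BB^s_{2\infty}$. For $u\ge1$ and $s'u>1$, Lepski and Spokoiny \cite{ls} proved that $n^{-r}$ is the minimax rate on them.

\section{Maxisets of kernel-based tests}
Consider the model (\ref{wn}) on the circle. Let $K$ be a bounded function supported in $[-1,1]$ with $\int K=1$, and put $K_h(t)=h^{-1}K(t/h)$ and $h_n=1/k_n$. The statistic is
$$
T_n=\|\hat f_n\|_p^p,\qquad\hat f_n(t)=\int K_{h_n}(t-x)\,dY_n(x).
$$
Define
\begin{equation}
\mathcal C_s(f)=\sup_J\Bigl|\bigcup_{j\in J}I_j\Bigr|^{-2s}\Bigl(\sum_{j\in J}\theta_j^2\Bigr)^{1/2}.
\end{equation}
Here and below, suprema over $J$ are taken over finite nonempty sets of indices.

\begin{thm}\label{tK1}
If $1\le p<2$, the sets $\{\|f\|_{s,2}+\mathcal C_s(f)\le P\}$ are the maxisets of $T_n$.
\end{thm}

The functions $j^{-s}\phi_j$ show that these sets are strictly smaller than Besov balls. For $s=1/4$, finiteness of $\mathcal C_s$ is the Carleson condition that characterizes BMO. For $s>1/4$ it is a H\"older condition:
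\begin{equation}\label{hol}
\mathcal C_s(f)\asymp\sup_jj^{2s}|\theta_j|\asymp\|f\|_{2s-1/2,\infty}.
\end{equation}
Indeed, if $Q$ runs over the maximal intervals among $I_j$, $j\in J$, then $\sum_{j\in J}j^{-4s}\le C\sum|Q|^{4s}\le C(\sum|Q|)^{4s}$.

For $p>2$ the answer depends on the kernel. We assume the following.

\smallskip\noindent{\bf K.} The Fourier transform $\hat K$ has no real zeros. For some integer $\nu\ge1$ the distributional derivative $K^{(\nu)}$ is the sum of an integrable function and a nonzero multiple of the Dirac mass $\delta_0$.

\smallskip
For example, $K(t)=\frac32(1-|t|)_+^2$ has $\hat K(y)=6(y-\sin y)/y^3$ and satisfies K with $\nu=2$.

\begin{thm}\label{tK2}
Let $2\le p<\infty$, and assume {\rm K} if $p>2$. Put $b=\nu p+1-p/2$ and $\kappa(t)=\min\{1,t^{-b}\}$. Then the sets $\{M_{p,\kappa}\le P\}$ are the maxisets of $T_n$, and they are completely perfect.
\end{thm}

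By the Example of section 3, the $\LL_p$-norm of a linear estimator with a single bandwidth can therefore attain the minimax rate on spatially inhomogeneous Besov balls.

\section{Maxisets of $\chi^2$-type tests}
In the density model divide $(0,1)$ into $k_n$ equal cells, and let $\hat p_{in}$ be their empirical frequencies. Put
$$
T_n=\sum_{i=1}^{k_n}|\hat p_{in}-1/k_n|^p .
$$
Up to a factor, this is Pearson's statistic for $p=2$ and the empirical total variation distance for $p=1$. We assume $r>1/4$, which means that the expected cell counts $n/k_n$ tend to infinity.

\begin{thm}\label{tC}
If $1\le p<2$ and $1/4<r<1/2$, the sets $\{\|f\|_{s,2}+\|f\|_{2s-1/2,\infty}\le P\}$ are the maxisets of $T_n$.
\end{thm}

\section{Maxisets of Cram\'er--von Mises and Kolmogorov type tests}
In the density model let $\hat F_n$ be the empirical distribution function, $F_0(x)=x$, and
$$
T_{n,p}=\sqrt n\,\|\hat F_n-F_0\|_p .
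$$
The values $p=1,2,\infty$ give the Wasserstein, Cram\'er--von Mises and Kolmogorov tests. Now $q$ is arbitrary, and we put
$$
s=\frac{2r}{1-2r},\qquad v=\frac{1+s}q-\frac sp .
$$
If $q=p$ or $q=\infty$, define
\begin{equation}\label{MA}
M_p(f)=\|f\|_{sd,q},\qquad d=1+1/p-1/q .
\end{equation}
In all other cases put $\gamma=(1/q-1/p)^{-1}-1$ and define
\begin{equation}\label{MB}
M_p(f)=\sup_J\ \mu(J)^v\min_{j\in J}x_j,\qquad\mu(J)=\sum_{j\in J}j^\gamma,\qquad x_j=j^{1/2-(1+\gamma)/q}|\theta_j| .
\end{equation}

\begin{thm}\label{tF}
For all $1\le p,q\le\infty$ and $0<r<1/2$, the sets $\{M_p\le P\}$ are the maxisets of $T_{n,p}$.
\end{thm}

If $v\le0$, that is $p\le2rq$, the supremum in (\ref{MB}) may be restricted to single indices, and $M_p(f)\asymp\|f\|_{s-v,\infty}$. If $v>0$, then (\ref{MB}) defines a weak Besov ball. For the Kolmogorov test the maxisets are
\begin{align*}
&\Bigl\{f:\ \sup_{\lambda>0}\lambda^{2-4r}\sum_jj\,\one\{|\theta_j|>\lambda\sqrt j\}\le P\Bigr\}\qquad\text{if }q=2,\\
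&\Bigl\{f:\ \sup_{\lambda>0}\lambda^{1-2r}\,\#\{j:|\theta_j|>\lambda\sqrt j\}\le P\Bigr\}\qquad\text{if }q=1 .
\end{align*}

\begin{thm}\label{tmon}
Fix $q$ and $r$, and let $1\le p<p'\le\infty$. Then $M_{p'}\le CM_p$. Moreover, there is an admissible set on which $T_{n,p'}$ attains the rate $n^{-r}$ and $T_{n,p}$ does not.
\end{thm}

\noindent{\sl Example.} Let $q=2$ and let $U=\{\sum_jj^{1/2}|\theta_j|\le1\}$ be the unit ball of $\BB^1_{11}$. By Theorem \ref{tF}, the Kolmogorov test attains the rate $n^{-1/4}$ on $U$. The Cram\'er--von Mises test attains $n^{-r}$ on $U$ only for $r\le1/6$.

\smallskip
For these tests we state complete perfection in terms of the distance that generates the test.

\begin{thm}\label{tdec}
Let $q=2$ and $2\le p\le\infty$. For all $\eps,C_0$ there is $P$ with the following property. Every $f$ with $\|f\|\le C_0n^{-r}$ is a sum $f_1+f_2$ of functions with disjoint sets of nonzero coefficients such that
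$$
M_p(f_1)\le P,\qquad\sqrt n\,\|f_2^{(-1)}\|_p\le\eps .
$$
\end{thm}

Thus deleting $f_2$ changes the Gaussian approximation (\ref{dons}) of $T_{n,p}$ by at most $\eps$.

\section{Proof of Theorems}
We write $\rho=\rho_n=n^{-r}$. In subsections 7.1--7.3 we also write $k=k_n$ and $h=1/k$, so that
\begin{equation}\label{cal}
\rho\asymp k^{-s},\qquad n\asymp k^{2s+1/2},\qquad n\rho^2\asymp k^{1/2}.
\end{equation}
The symbol $\eta(\eps)$ stands for a quantity that tends to zero with $\eps$ and does not depend on $n$ or $f$. Constants denoted by $C_1$ do not depend on the choice of the sequence $k_n$. Put
\begin{equation}\label{om}
\omega(x)=x^2\one\{|x|\le1\}+|x|^p\one\{|x|>1\}.
\end{equation}

All proofs of {\sl ii} use the same rescaling. Let $U$ be admissible, let $g_i\in U$ be finite sums, and let $0<a_i=o(\|g_i\|_q)$. Since $U$ is bounded, $a_i\to0$. Choose $n_i\to\infty$ with $\rho_{n_i}\asymp(a_i\|g_i\|_q)^{1/2}$, passing to a subsequence so that $n_i$ increases. Then
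\begin{equation}\label{resc}
a_i=o(\rho_{n_i}),\qquad f_{n_i}:=c\rho_{n_i}g_i/\|g_i\|_q=o(1)\,g_i .
\end{equation}
For large $i$ we have $f_{n_i}\in U$. If the $g_i$ are uniformly bounded and have zero integral, then $1+f_{n_i}$ is a density for large $i$.

\subsection{Proof of the Theorem of section 3}
Put $D_n(f)=k^{-1/2}\sum_j\kappa(j/k)\,\omega(\sqrt n\theta_j)$.

\begin{lemma}\label{lS}
There are functionals $\Delta_n$ with $\Delta_n(f)\asymp D_n(f)$, uniformly in $f$ and large $n$, such that for every sequence $f_n$
\begin{equation}\label{pow}
\beta(L_n,f_n)=\Phi(x_\alpha-\Delta_n(f_n))+o(1).
\end{equation}
If $p\ge2$, then for every $\delta>0$
\begin{equation}\label{cont}
|\Delta_n(f+g)-\Delta_n(f)|\le\delta\Delta_n(f)+C_\delta D_n(g).
\end{equation}
\end{lemma}
\begin{proof}
The function $\Omega(x)=\E|\xi+x|^p-\E|\xi|^p$ is smooth and even, $\Omega''>0$, and $\Omega(x)\sim|x|^p$ at infinity. Hence $\Omega\asymp\omega$. By the mean value theorem for $|x|\le1$, and by the Gaussian Poincar\'e inequality for $|x|>1$,
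\begin{equation}\label{sig}
\sigma^2(x):=\Var(|\xi+x|^p-|\xi|^p)\le Cx^2\one\{|x|\le1\}+C|x|^{2p-2}\one\{|x|>1\}.
\end{equation}
In particular $\sigma^2(x)\le C\omega(x)$ if $p\le2$ or $|x|\le1$.

Write $\sqrt ny_j=g_j+\xi_j$ with $g_j=\sqrt n\theta_j$. Then $T_n$ is an increasing affine function of
$$
S_n(f)=k^{-1/2}\sum_j\kappa_{jn}(|g_j+\xi_j|^p-\E|\xi|^p).
$$
The weights are bounded and $\sum_j\kappa_{jn}^2\asymp k$. So $\Var S_n(0)\asymp1$, and $S_n(0)$ is asymptotically normal by Lyapunov's theorem. Put $\Delta_n(f)=\E S_n(f)/(\Var S_n(0))^{1/2}\asymp D_n(f)$. For $p>2$ we have $\sum\kappa_{jn}^2|g_j|^{2p-2}\le C(\sum\kappa_{jn}|g_j|^p)^{2-2/p}$. Therefore, for every $p$,
\begin{equation}\label{var}
\Var(S_n(f)-S_n(0))\le Ck^{-1/2}D_n(f)+Ck^{-1/p}D_n(f)^{2-2/p}.
\end{equation}
Thus $S_n(f_n)=S_n(0)+\E S_n(f_n)+o_P(1+D_n(f_n))$, which gives (\ref{pow}).

For $p\ge2$ we have $|\Omega'(x)|\le C(|x|+|x|^{p-1})$. Young's inequality then gives $|\Omega(x+y)-\Omega(x)|\le\delta\Omega(x)+C_\delta\omega(y)$, and (\ref{cont}) follows.
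\end{proof}

The next lemma will also be used for kernel-based tests.

\begin{lemma}\label{labs}
Let $p\ge2$. Suppose that a statistic $T_n$ and functionals $D_n$ satisfy the conclusions of Lemma \ref{lS} and the following two conditions.

{\rm(a)} $\|f\|^2\le C_1k^{-2s}M_{p,\kappa}(f)+C\rho^2D_n(f)$ for all $f$.

{\rm(b)} If $\theta_j=0$ for $j\le k/\eps$ and $|\theta_j|\le\eps\tau_j(k)$ for all $j$, then $\rho^2D_n(f)\le\eta(\eps)\|f\|^2$.

\noindent Then the sets $\{M_{p,\kappa}\le P\}$ are completely perfect maxisets, and Remark \ref{rem} holds.
\end{lemma}
\begin{proof}
By (a), on $V_n(U_P,c)$ we have $CD_n(f)\ge c^2-C_1Pk^{-2s}\rho^{-2}$. With (\ref{pow}) this gives {\sl i} and Remark \ref{rem}.

Since $\kappa$ is nonincreasing,
\begin{equation}\label{tau}
\tau_j(m)\le(k/m)^{s+1/4}\tau_j(k),\qquad m\ge k .
\end{equation}
Let $U$ be admissible with $\sup_UM_{p,\kappa}=\infty$. Then there are $m_i\ge1$ and finite sums $g_i\in U$ with $m_i^s\|g_i\|\to\infty$, whose coefficients vanish for $j\le m_i$ and are at most $\tau_j(m_i)$ in modulus. Apply (\ref{resc}) with $a_i=m_i^{-s}$. Then $k_{n_i}/m_i\to0$. By (\ref{tau}), $f_{n_i}$ satisfies the hypothesis of (b) with $\eps=\eps_i\to0$. So $D_{n_i}(f_{n_i})\to0$, and {\sl ii} follows from (\ref{pow}).

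Finally, let $\|f\|\le C\rho$ and $\eps<1$. Let $f_2$ consist of the terms with $j>k/\eps$ and $|\theta_j|\le\eps\tau_j(k)$, and put $f_1=f-f_2$. By (b), $D_n(f_2)\le C^2\eta(\eps)$. To bound $M_{p,\kappa}(f_1)$, consider the expression under the supremum in (\ref{Mk}) at a value $m$. For $m\le k/\eps$ it is at most $m^{2s}\|f\|^2\le C_\eps$. For $m>k/\eps$, by (\ref{tau}), it is at most
$$
k^{2s}\sum_j\tau_j^2(k)\one\{|\theta_j|>\eps\tau_j(k)\}\le k^{2s}\eps^{-2}\|f\|^2\le C_\eps .
$$
Given $\delta>0$, by (\ref{cont}) we can choose $\eps$ so that $\Delta_n(f_2)\le\delta$ and $|\Delta_n(f)-\Delta_n(f_1)|\le\delta(1+\Delta_n(f_1))$. The supremum of $|\Phi(x_\alpha-t')-\Phi(x_\alpha-t)|$ over $t\ge0$, $|t'-t|\le\delta(1+t)$, tends to zero with $\delta$. So (\ref{pow}) gives complete perfection.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tS}]
Let $p\ge2$, so that $\omega(x)=\max\{x^2,|x|^p\}$. If $j\le k$ or $|\theta_j|>\tau_j(k)$, then $\kappa(j/k)\omega(\sqrt n\theta_j)\ge cn\theta_j^2$ by (\ref{cal}). The remaining $\theta_j^2$ sum to at most $k^{-2s}M_{p,\kappa}(f)$. This proves (a).

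Under the hypothesis of (b) we have $\kappa(j/k)\omega(\sqrt n\theta_j)\le(\kappa(1/\eps)+C\eps^{p-2})n\theta_j^2$, where the second term is absent for $p=2$. This proves (b), and Lemma \ref{labs} applies.

Let $p<2$. An admissible set with a nonzero element contains $c\rho\phi_j$ for some fixed $j$ and all large $n$. We have $D_n(c\rho\phi_j)\le Ck^{p/4-1/2}\to0$.
\end{proof}

\subsection{Proof of the Theorems of section 4}
Put $Rf=K_h*f$ and
\begin{equation}\label{DK}
D_n(f)=k^{1/2}\int_0^1\omega\bigl(\sqrt{nh}\,Rf(t)\bigr)\,dt .
\end{equation}

\begin{lemma}\label{lK}
Lemma \ref{lS} holds for kernel-based tests, with $D_n$ given by {\rm(\ref{DK})}.
\end{lemma}
\begin{proof}
Write $\sqrt{nh}\,\hat f_n/\|K\|=g+Z$ with $g=\sqrt{nh}\,Rf/\|K\|$. The process $Z$ is stationary Gaussian with unit variance, and its restrictions to sets more than $2h$ apart are independent. Put $S_n(f)=k^{1/2}\int(|g+Z|^p-\E|\xi|^p)$.

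Cut the integral $S_n(0)$ into pieces of length $h$ and discard $O(1)$ of them. What remains is a normalized partial sum of a stationary, finitely dependent sequence whose law does not depend on $n$. So $S_n(0)$ is asymptotically normal. The limit variance is positive, because the Hermite expansion of $|x|^p$ has only even terms and hence $|Z(t)|^p$ and $|Z(t')|^p$ are nonnegatively correlated.

We have $\E S_n(f)=k^{1/2}\int\Omega(g)$, so it remains to check (\ref{var}). The contribution of a set $E$ to $S_n(f)-S_n(0)$ has variance at most
$$
k\int_E\int_E\one\{|t-t'|\le2h\}\,\sigma(g(t))\,\sigma(g(t'))\,dt\,dt'.
$$
If $\sigma^2(g)\le C\omega(g)$ on $E$, this is at most $C\int\omega(g)\le Ck^{-1/2}D_n(f)$. By (\ref{sig}), the only other case is $p>2$, $E=\{|g|>1\}$. Here Young's convolution inequality, with exponents $p/2$, $p/(p-1)$, $p/(p-1)$, gives the bound $Ckh^{2/p}\|g\|_p^{2p-2}\le Ck^{-1/p}D_n(f)^{2-2/p}$.
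\end{proof}

\begin{lemma}\label{lR}
Let $R$ be convolution with $K_h$, or averaging over $k$ equal cells. Then
\begin{equation}\label{R1}
\|f-Rf\|\le\eta(\eps)\|f\|+C_\eps k^{-s}\|f\|_{s,2}.
\end{equation}
If $\theta_j=0$ for $j\le k/\eps$, then
\begin{equation}\label{R2}
\|Rf\|\le\eta(\eps)\|f\| .
\end{equation}
\end{lemma}
\begin{proof}
The operators $R$ are uniformly bounded in $\LL_2$. By W1, $\|f_{[l]}^{(i)}\|\le C2^{li}\|f_{[l]}\|$ for $|i|\le\nu$. So $g=\sum_{j\le\eps k}\theta_j\phi_j$ satisfies $\|g-Rg\|\le Ch\|g'\|\le C\eps\|f\|$, while $\|f-g\|\le C(\eps k)^{-s}\|f\|_{s,2}$. This is (\ref{R1}).

For (\ref{R2}) in the kernel case, approximate $K$ within $\delta$ in $\LL_1$ by a smooth compactly supported function. This gives $\|Rf\|\le\delta\|f\|+C_\delta k\|f^{(-1)}\|\le(\delta+C'_\delta\eps)\|f\|$. For cell averages and $2^l\ge k$, each $I_j^*$ of level $l$ contains $O(1)$ points $i/k$. Hence
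$$
\|Rf_{[l]}\|^2\le4k\sum_i|f_{[l]}^{(-1)}(i/k)|^2\le Ck2^{-l}\|f_{[l]}\|^2 .
$$
Summing the norms over $2^{l+1}>k/\eps$ gives $\|Rf\|\le C\eps^{1/2}\|f\|$.
\end{proof}

For $p<2$ the statistic responds weakly to a signal concentrated on a small set. The next lemma shows that $\mathcal C_s$ limits such concentration.

\begin{lemma}\label{lunc}
For every measurable set $E$,
$$
\|f\|\le C\|f\one_{E^c}\|+C|E|^{2s}\mathcal C_s(f).
$$
\end{lemma}
\begin{proof}
Let $\delta$ be a small constant, fixed below. Since $\|f\|\le\mathcal C_s(f)$, we may assume $|E|\le\delta$. Let $Q$ run over the maximal dyadic intervals with $|E\cap Q|>\delta|Q|$. They cover almost all of $E$, and
$$
|E\cap Q|\le2\delta|Q|,\qquad\sum|Q|\le|E|/\delta .
$$
Let $f_1$ be the sum of the terms $\theta_j\phi_j$ for which $I_j^*$ meets some $Q$ with $|Q|\ge|I_j|$. The union of these $I_j$ has measure at most $C|E|/\delta$, so $\|f_1\|\le C_\delta|E|^{2s}\mathcal C_s(f)$.

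Put $f_2=f-f_1$. On an interval $Q$ of length $2^{-l}$ the function $f_2$ equals its partial sum over $j<2^l$. By W2, $|f_2|\le C\inf_Q\mathcal Mf_2$ on $Q$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. Hence
$$
\|f_2\one_E\|^2\le C\delta\sum_Q\int_Q(\mathcal Mf_2)^2\le C\delta\|f\|^2 .
$$
Choose $\delta$ so that $C\delta\le1/4$. Then $\|f\|\le\|f\one_{E^c}\|+\|f_1\|+\|f\|/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tK1}]
{\sl Sufficiency.} Write $M=\|\cdot\|_{s,2}+\mathcal C_s$, $D=D_n(f)$ and $E=\{\sqrt{nh}|Rf|>1\}$. By (\ref{DK}) and (\ref{cal}), $|E|\le k^{-1/2}D$ and $\|\one_{E^c}Rf\|^2\le C\rho^2D$. Lemma \ref{lunc} and (\ref{R1}), with a small fixed $\eps$, give
$$
\|f\|\le C\rho D^{1/2}+C_1k^{-s}(1+D^{2s})M(f).
$$
With (\ref{pow}) this proves {\sl i} and Remark \ref{rem}.

{\sl Necessity.} Now $\omega(x)=\min\{x^2,|x|^p\}$, so $D_n(f)\le C\rho^{-2}\|Rf\|^2$. Suppose first that $\|\cdot\|_{s,2}$ is unbounded on $U$. Then there are $g_i\in U$, each consisting of a single level $l_i$, with $2^{sl_i}\|g_i\|\to\infty$. Apply (\ref{resc}) with $a_i=2^{-sl_i}$. Then $k_{n_i}=o(2^{l_i})$, and $D_{n_i}(f_{n_i})\to0$ by (\ref{R2}).

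Suppose now that $\mathcal C_s$ is unbounded on $U$. Then there are $g_i\in U$ with finite index sets $J_i$ such that $e_i=|\bigcup_{j\in J_i}I_j|$ satisfies $e_i^{2s}=o(\|g_i\|)$. Apply (\ref{resc}) with $a_i=e_i^{2s}$. Along $n=n_i$ we get $e_i=o(k^{-1/2})$.

Split $f_{n_i}=f_1+f_2$ into the terms with $j\le k/\eps$ and $j>k/\eps$. By (\ref{R2}), $D_n(f_2)\le C\eta(\eps)^2$. The function $Rf_1$ vanishes outside the union of the intervals $I_j$, $j\in J_i$, each dilated $C_\eps$ times. This union has measure at most $C_\eps e_i$. By H\"older's inequality and $nh\rho^2\asymp k^{-1/2}$,
$$
D_n(f_1)\le Ck^{1/2}(C_\eps e_i)^{1-p/2}(nh\rho^2)^{p/2}\le C'_\eps(k^{1/2}e_i)^{1-p/2}\to0 .
$$
Since $\omega(x+y)\le4\omega(x)+4\omega(y)$ and $\eps$ is arbitrary, $D_{n_i}(f_{n_i})\to0$.
\end{proof}

For the remaining theorems we need two facts about the weights $\mu(J)=\sum_{j\in J}j^\gamma$. The first is a covering argument in the spirit of \cite{cddd}. The second is a weighted form of an inequality of Temlyakov \cite{tem}.

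\begin{lemma}\label{lsel}
Let $I_j^*\supset I_j$ be any intervals with $|I_j^*|\le C/j$.

{\rm(a)} If $\gamma>0$ or $\gamma<-1$, every finite $J$ has a subset $J'$ with $\mu(J')\ge c\mu(J)$ such that the intervals $I_j^*$, $j\in J'$, are disjoint.

{\rm(b)} If $\gamma\ne-1$ and $1\le t<\infty$, then $\bigl\|\sum_{j\in J}j^{(1+\gamma)/t}\one_{I_j^*}\bigr\|_t\le C\mu(J)^{1/t}$ for every $J$.
\end{lemma}
\begin{proof}
(a) Select the index $j$ of largest weight, discard all $i$ for which $I_i^*$ meets $I_j^*$, and repeat. If $\gamma>0$, the indices discarded at one step satisfy $i\le j$, with $O(1)$ of them on each level. If $\gamma<-1$, they satisfy $i\ge j$, with $O(2^l/j)$ of them on level $l$. In both cases their total weight is at most $Cj^\gamma$.

(b) We may assume that $J$ is finite. A point lies in $O(1)$ intervals of each level, so at each point the sum is at most $C$ times its largest term. Its $t$-th power is therefore at most $C\sum_{j\in J}j^{1+\gamma}\one_{I_j^*}$. Now integrate.
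\end{proof}

We record a consequence. Let $2<p<\infty$, $\gamma=2\nu p/(p-2)-1$ and $x_j=j^{-\gamma/2}|\theta_j|$. Then
\begin{equation}\label{prim}
\sup_jx_j\le\lambda\quad\Longrightarrow\quad\|f^{(-\nu)}\|_p\le C\lambda^{1-2/p}\|f\|^{2/p}.
\end{equation}
Indeed, $|\theta_j\phi_j^{(-\nu)}|\le Ax_jj^{(1+\gamma)/p}\one_{I_j^*}$ by W1. The sets $J_m=\{j:2^m\le x_j<2^{m+1}\}$, $m\in\mathbb Z$, satisfy $\mu(J_m)\le4^{-m}\|f\|^2$. So Lemma \ref{lsel}(b) gives $\|f^{(-\nu)}\|_p\le C\sum_{2^m\le\lambda}2^{m(1-2/p)}\|f\|^{2/p}$.

\begin{proof}[Proof of Theorem \ref{tK2}]
We check conditions (a) and (b) of Lemma \ref{labs}. For $p=2$ we have $\rho^2D_n(f)\asymp\|Rf\|^2$, and they follow from Lemma \ref{lR}.

Let $p>2$, and take $\gamma$ and $x_j$ as in (\ref{prim}), so that $\gamma=2b/(p-2)$. Put $\lambda=k^{-s-1/4-\gamma/2}$. Then $\tau_j(k)=\lambda j^{\gamma/2}$ for $j>k$. By (\ref{cal}), $\lambda^{2-p}h^{\nu p}\asymp(nh)^{(p-2)/2}$, and hence
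\begin{equation}\label{D2}
\rho^2D_n(f)\asymp\|Rf\|^2+\lambda^{2-p}h^{\nu p}\|Rf\|_p^p .
\end{equation}
Since $K^{(\nu)}$ is a finite measure, $h^\nu\|Rf\|_p\le C\|f^{(-\nu)}\|_p$. Under the hypothesis of (b) we have $x_j\le\eps\lambda$. So (b) follows from (\ref{D2}), (\ref{R2}) and (\ref{prim}).

We turn to (a). Let $\partial$ denote differentiation. By K, the measure $(1+\partial)^\nu K$ is a nonzero multiple of $\delta_0$ plus an integrable function, and its Fourier transform has no real zeros. By Wiener's lemma it has a convolution inverse that is a finite measure. Rescaling by $h$, we get
$$
f=(1+h\partial)^\nu z,\qquad\|z\|\le C\|Rf\|,\qquad\|z\|_p\le C\|Rf\|_p .
$$
For $\bar f=\sum_{j\le k}\theta_j\phi_j$, W1 gives $\|\bar f\|^2=\langle z,(1-h\partial)^\nu\bar f\rangle\le C\|z\|\,\|\bar f\|$. Thus $\|\bar f\|\le C\|Rf\|$.

For $j>k$ we have $|\theta_j|=|\langle z,(1-h\partial)^\nu\phi_j\rangle|\le Ch^\nu j^{\nu+1/2}\int_{I_j^*}|z|$. By H\"older's inequality,
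$$
x_j^pj^\gamma=j^{-b}|\theta_j|^p\le Ch^{\nu p}\int_{I_j^*}|z|^p .
$$
Lemma \ref{lsel}(a) now yields $t^p\mu(\{j>k:x_j>t\})\le Ch^{\nu p}\|Rf\|_p^p$ for all $t>0$. Taking $t=2^i\lambda$, $i\ge0$, and summing, we obtain
$$
\sum_{j>k,\ x_j>\lambda}\theta_j^2=\sum_{j>k,\ x_j>\lambda}x_j^2j^\gamma\le C\lambda^{2-p}h^{\nu p}\|Rf\|_p^p .
$$
The terms with $j>k$ and $x_j\le\lambda$ contribute at most $k^{-2s}M_{p,\kappa}(f)$ to $\|f\|^2$. With (\ref{D2}) this proves (a).
\end{proof}

\subsection{Proof of the Theorem of section 5}
Let $R$ be averaging over the cells, and define $D_n$ by (\ref{DK}).

\begin{lemma}\label{lC}
Let $1\le p<2$ and $r>1/4$. On any set of alternatives bounded in $\LL_\infty$, relation {\rm(\ref{pow})} holds with $\Delta_n\asymp D_n$.
\end{lemma}
\begin{proof}
Let $m=n/k\to\infty$, let $p_i\le C/k$ be the cell probabilities, and put $g_i=\sqrt m(kp_i-1)$. Then $\sum g_i=0$ and $D:=D_n(f_n)=k^{-1/2}\sum\omega(g_i)$. Passing to subsequences, we may assume that $D\to\infty$ or $D=O(1)$. In the second case call a cell exceptional if $|g_i|>k^{-1/8}$. There are $O(k^{3/4})$ such cells, so the sum of $1+\omega(g_i)$ over them is $o(k)$.

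Extend the sample to an infinite one. Let $N_i(t)$ be the count of cell $i$ among the first $t$ observations, and put
$$
Z_i(t)=\frac{N_i(t)-m}{\sqrt m},\qquad S(t)=k^{-1/2}\sum_i|Z_i(t)|^p .
$$
The statistic $T_n$ is proportional to $S(n)$. Let $N$ be an independent Poisson variable with mean $n$.

{\sl The Poisson sample.} The variables $Z_i(N)$ are independent, with means $g_i$ and uniformly bounded central moments of each order. Write $\E|Z_i(N)|^p=b_m(g_i)$. Then $|g|^p\le b_m(g)\le C(1+|g|^p)$ on the range of the $g_i$. If $\Pi$ is Poisson with mean $\lambda=m+g\sqrt m$ and $Z=(\Pi-m)/\sqrt m$, then
$$
b_m'(g)=\E\Bigl[|Z|^p\frac{\sqrt m(\Pi-\lambda)}\lambda\Bigr],\qquad
b_m''(g)=\E\Bigl[|Z|^p\frac{m((\Pi-\lambda)^2-\Pi)}{\lambda^2}\Bigr].
$$
By the central limit theorem these converge to $\Omega'$ and $\Omega''>0$, uniformly on compact sets. In particular $b_m'(0)\to0$. Hence $b_m(g)-b_m(0)-b_m'(0)g\asymp\omega(g)$ for large $m$. Since $\sum g_i=0$,
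$$
\E S(N)-k^{1/2}b_m(0)\asymp D .
$$
Define $\Delta_n$ as the left side divided by $(\Var|\xi|^p)^{1/2}$.

We have $\Var|Z_i(N)|^p\le C(1+|g_i|^{2p-2})\le C(1+\omega(g_i))$. So $\Var S(N)\le C(1+k^{-1/2}D)$. If $D=O(1)$, the exceptional cells contribute $o(1)$ to this variance. Lyapunov's theorem, applied to the other cells, shows that $S(N)-\E S(N)$ is asymptotically normal with variance $\Var|\xi|^p$.

{\sl Removal of Poissonization.} It remains to prove that $S(N)-S(n)=o_P(1+D)$. It suffices to do this with $N$ replaced by a nonrandom $t$, uniformly in $|t-n|\le a\sqrt n$, for each fixed $a$. In this range $\E Z_i(t)=g_i+O(k^{-1/2})$, and the central moments of $Z_i(t)$ are bounded. If $X_{t+1}$ falls in cell $i$, then
$$
S(t+1)-S(t)=n^{-1/2}d_m(Z_i(t)),\qquad d_m(z)=\sqrt m\,(|z+m^{-1/2}|^p-|z|^p).
$$
Since $|d_m(z)|\le C(1+|z|^{p-1})$, each increment has second moment at most $Cn^{-1}(1+k^{-1/2}D)$. There are at most $a\sqrt n$ increments, which settles the case $D\to\infty$.

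Let $D=O(1)$. The martingale part of the sum of the increments has variance $O(n^{-1/2})$. So it suffices to show that $\E|\sum_ip_id_m(Z_i(t))|\to0$ uniformly in $t$. The exceptional cells contribute $o(1)$. For any two other cells $i\ne j$, the pair $(Z_i(t),Z_j(t))$ converges in law, uniformly, to a pair of independent standard normal variables. Also $d_m$ converges, locally uniformly away from zero, to the odd function $p|z|^{p-1}\mathrm{sign}\,z$. Hence $\E\,d_m(Z_i(t))d_m(Z_j(t))\to0$ uniformly. The diagonal terms total $O(1/k)$. So the sum over these cells tends to zero in mean square.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tC}]
Here $s>1/4$. By (\ref{hol}), the functional in the theorem is equivalent to $\|f\|_{s,2}+\mathcal C_s(f)$, and its sublevel sets are bounded in $\LL_\infty$. The proof of Theorem \ref{tK1} used only (\ref{pow}), Lemmas \ref{lR} and \ref{lunc}, the boundedness of $R$ in $\LL_2$, and the fact that $R$ enlarges supports by at most $h$. All of these hold here.

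In the necessity part, (\ref{hol}) allows us to take each $J_i$ to be a single index. In both cases $g_i$ then lies in one level, and it is uniformly bounded because $U$ is admissible. So the functions $1+f_{n_i}$ are uniformly bounded densities, and Lemma \ref{lC} applies.
\end{proof}

\subsection{Proof of the Theorems of section 6}
Put $\vartheta=2r=s/(1+s)$, so that $1/q=\vartheta/p+(1-\vartheta)v$. The main step is an interpolation inequality together with its converse.

\begin{proposition}\label{pr}
Let $1\le p,q\le\infty$, and let $f\in\LL_1$ have zero integral.

{\rm(a)} If $M_p(f)<\infty$, then $\|f\|_q\le C\|f^{(-1)}\|_p^\vartheta\,M_p(f)^{1-\vartheta}$.

{\rm(b)} If $M_p(f)>\Lambda>0$, then $f$ has a nonzero part $g$ with
$$
\|g\|_q\ge c\Lambda^{1-\vartheta}\|g^{(-1)}\|_p^\vartheta,\qquad\|g\|_\infty\le C\sup_jj^{1/2}|\theta_j| .
$$
\end{proposition}
\begin{proof}
The function $G=f^{(-1)}$ vanishes at $0$ and $1$. Integration by parts, W1 and H\"older's inequality give
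\begin{equation}\label{ibp}
|\theta_j|\le Cj^{1/2+1/p}\|G\one_{I_j^*}\|_p .
\end{equation}

{\sl The case $q=p$ or $q=\infty$.} Here $q\ge p$, so (\ref{ibp}) gives $\|f_{[l]}\|_q\le C2^{ld}\|G\|_p$. Also $\|f_{[l]}\|_q\le C2^{-lsd}M_p(f)$. Summing the smaller of the two bounds over $l$ gives (a).

For (b), take a level $l$ with $2^{lsd}\|f_{[l]}\|_q\ge c\Lambda$. Let $g=f_{[l]}$ if $q=p$, and let $g$ be the term of $f_{[l]}$ with the largest coefficient otherwise. Then $\|g\|_q\ge c\Lambda2^{-lsd}$ and $\|g\|_q\ge c2^{ld}\|g^{(-1)}\|_p$. Multiply the powers $1-\vartheta$ and $\vartheta$ of these two inequalities. The bound on $\|g\|_\infty$ follows from W1.

{\sl Proof of} (a) {\sl in the other cases.} Now $q<\infty$ and $p\ne q$. We have $\gamma>0$ or $\gamma<-1$, except that $\gamma=0$ for $(p,q)=(\infty,1)$. Since $(1+\gamma)/q-1=(1+\gamma)/p$, W1 and (\ref{ibp}) give
\begin{equation}\label{atoms}
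\begin{gathered}
|\theta_j\phi_j|\le Ax_jj^{(1+\gamma)/q}\one_{I_j^*},\qquad
|\theta_j\phi_j^{(-1)}|\le Ax_jj^{(1+\gamma)/p}\one_{I_j^*},\\
x_jj^{\gamma/p}\le C\|G\one_{I_j^*}\|_p .
\end{gathered}
\end{equation}
Consider the nonempty sets $J_m=\{j:2^m\le x_j<2^{m+1}\}$, $m\in\mathbb Z$. Since $|f|\le\sum|\theta_j\phi_j|$ almost everywhere, Lemma \ref{lsel}(b) gives
$$
\|f\|_q\le C\sum_m2^m\mu(J_m)^{1/q}.
$$
The last bound in (\ref{atoms}), together with Lemma \ref{lsel}(a) if $p<\infty$, and the definition (\ref{MB}) give
$$
2^m\mu(J_m)^{1/p}\le C\|G\|_p,\qquad2^m\mu(J_m)^v\le M_p(f).
$$
One of $1/p$, $v$ is positive, so $y=\log_2\mu(J_m)$ is finite. Write these two inequalities as
$$
m+y/p=\log_2(C\|G\|_p)-e_1,\qquad m+vy=\log_2M_p(f)-e_2,\qquad e_1,e_2\ge0 .
$$
Since $v-1/p=(1+s)(1/q-1/p)\ne0$, this system can be solved for $(m,y)$. Hence $|m-m_0|\le C(e_1+e_2)$, where $m_0$ is the solution for $e_1=e_2=0$. It follows that
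$$
2^m\mu(J_m)^{1/q}=(C\|G\|_p)^\vartheta M_p(f)^{1-\vartheta}\,2^{-\vartheta e_1-(1-\vartheta)e_2}
\le C\|G\|_p^\vartheta M_p(f)^{1-\vartheta}\,2^{-c|m-m_0|}.
$$
Summation over $m$ gives (a).

{\sl Proof of} (b) {\sl in the other cases.} Take a finite $J$ with $\lambda\mu(J)^v>\Lambda$, where $\lambda=\min_Jx_j$. Because $\lambda\mu^{1/q}=(\lambda\mu^{1/p})^\vartheta(\lambda\mu^v)^{1-\vartheta}$, it suffices to find a part $g$, bounded as required, with
\begin{equation}\label{goal}
\|g\|_q\ge c\lambda\mu(J)^{1/q},\qquad\|g^{(-1)}\|_p\le C\lambda\mu(J)^{1/p}.
\end{equation}
If $\gamma\ne0$, take $J'$ from Lemma \ref{lsel}(a) and put $g=\lambda\sum_{j\in J'}j^{(1+\gamma)/q-1/2}\phi_j$. Its terms have disjoint supports, and so do their primitives. Since $\|\phi_j\|_q\asymp j^{1/2-1/q}$, both (\ref{goal}) and the bound on $\|g\|_\infty$ follow from W1.

It remains to treat $(p,q)=(\infty,1)$. Here $\mu(J)$ is the cardinality of $J$, and a large disjoint subfamily need not exist. Put $\psi_j=j^{1/2}\phi_j$, so that $\|\psi_j\|_1\asymp1$ and $|\psi_j|\le Aj$. Let $l_0$ be a large constant. Keeping a proportion at least $c/l_0$ of $J$, we may assume that all its levels are congruent modulo $l_0$ and that its intervals $I_j^*$ of any one level are disjoint. Write $\mu=\mu(J)$.

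Let $E_j$ be the union of the $I_i^*$, $i\in J$, of higher level than $j$. The sets $I_j^*\setminus E_j$ are disjoint. Each $I_i^*$ meets $O(1)$ intervals of each lower level, so $\sum_j\int_{E_j}|\psi_j|\le C2^{-l_0}\mu$. Therefore, for $e\in[-1,1]^J$,
\begin{equation}\label{l1}
\Bigl\|\sum_{j\in J}e_j\psi_j\Bigr\|_1\ge c\sum_{j\in J}|e_j|-C2^{-l_0}\mu,
\end{equation}
with constants independent of $l_0$.

We choose $e$ by the dimension-counting argument of discrepancy theory \cite{bf}. Take $\lfloor\mu/2\rfloor$ points that cut $[0,1]$ into intervals with equal integrals of $\sum_{j\in J}|\psi_j|$. Each of these integrals is at most $C$. Let $e$ be a vertex of the polytope of all $e\in[-1,1]^J$ for which $\sum e_j\psi_j^{(-1)}$ vanishes at the chosen points. There are at most $\mu/2$ equations, so at least $\mu/2$ coordinates of $e$ equal $\pm1$.

Put $g=\lambda\sum e_j\psi_j$. It is a part of $f$, because $\lambda j^{1/2}\le|\theta_j|$ on $J$. By the choice of the points, $\|g^{(-1)}\|_\infty\le C\lambda$. By (\ref{l1}), $\|g\|_1\ge c\lambda\mu$ if $l_0$ is large enough. This is (\ref{goal}). Finally, $\|g\|_\infty\le C\lambda\max_Jj\le C\sup_jj^{1/2}|\theta_j|$.
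\end{proof}

\begin{proof}[Proof of Theorem \ref{tF}]
Under the alternative $f$ the distribution function is $F=F_0+G$, where $G=f^{(-1)}$. Thus $T_{n,p}=\|B_n\circ F+\sqrt nG\|_p$, where $B_n$ is a uniform empirical process.

{\sl Sufficiency.} On $V_n(U_P,c)$, Proposition \ref{pr}(a) gives
$$
\sqrt n\|G\|_p\ge a_0:=\bigl(c\,C^{-1}P^{\vartheta-1}\bigr)^{1/\vartheta}.
$$
Hence $T_{n,p}\ge a_0-\|B_n\|_\infty$. The variables $\|B_n\|_\infty$ are tight and the critical values are bounded above. This proves {\sl i}.

{\sl Necessity.} Since $G'\ge-1$ and $G(0)=G(1)=0$, we have $\|G\|_\infty^2\le2\|G\|_1$. So if $\sqrt n\|G\|_p=O(1)$, then $F\to F_0$ uniformly. By Donsker's theorem, on a suitable probability space,
\begin{equation}\label{dons}
T_{n,p}=\|B+\sqrt nG\|_p+o_P(1),
\end{equation}
where $B$ is a Brownian bridge. The distribution function of $\|B\|_p$ is continuous and lies strictly between $0$ and $1$ on $(0,\infty)$; see \cite{lif}. Hence alternatives with $\sqrt n\|G\|_p\to0$ are inconsistent.

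Let $U$ be admissible with $\sup_UM_p=\infty$. Proposition \ref{pr}(b) provides uniformly bounded $g_i\in U$ with $a_i:=\|g_i^{(-1)}\|_p^\vartheta=o(\|g_i\|_q)$. By (\ref{resc}), $1+f_{n_i}$ is a density for large $i$, and
$$
\sqrt{n_i}\,\|f_{n_i}^{(-1)}\|_p\le(a_i/\rho_{n_i})^{1/\vartheta}\to0 .
$$
This proves {\sl ii}.

{\sl Proof of Remark \ref{rem}.} We use a strict form of Anderson's inequality, as in \cite{dlsv}. If $g$ is continuous and $a=\|g\|_p>2t$, then
\begin{equation}\label{and}
\PP(\|B+g\|_p\le t)\le e^{-2a(a-2t)}\,\PP(\|B\|_p\le t).
\end{equation}
To see this, take a linear functional $\ell$ on $C[0,1]$ with $|\ell|\le\|\cdot\|_p$ and $\ell(g)=a$. The variance $\sigma^2$ of $\ell(B)$ is at most $1/4$. We may assume $\sigma>0$, since otherwise the left side of (\ref{and}) vanishes. Write $B=\ell(B)e+B'$, with $e$ nonrandom and $B'$ independent of $\ell(B)$. On the event in question $z=\ell(B)+a\le t$, and for such $z$ the density of $N(a,\sigma^2)$ is at most $e^{-2a(a-2t)}$ times that of $N(0,\sigma^2)$. So the left side of (\ref{and}) is at most $e^{-2a(a-2t)}\PP(\|B+g-ae\|_p\le t)$, and Anderson's inequality gives (\ref{and}).

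Now take the critical value $a_0/4$. Along subsequences with $\sqrt n\|G\|_p\to\infty$ the type II error probability tends to zero. Along subsequences with $a_0\le\sqrt n\|G\|_p=O(1)$, its upper limit is at most $e^{-a_0^2}(1-\alpha)$, by (\ref{dons}) and (\ref{and}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{tmon}]
Let $M_{p'}(f)>\Lambda$, and take the part $g$ given by Proposition \ref{pr}(b) for $p'$. By Proposition \ref{pr}(a) for $p$,
$$
c\Lambda^{1-\vartheta}\|g^{(-1)}\|_{p'}^\vartheta\le\|g\|_q\le C\|g^{(-1)}\|_p^\vartheta M_p(f)^{1-\vartheta}.
$$
Since $\|\cdot\|_p\le\|\cdot\|_{p'}$, we get $\Lambda\le CM_p(f)$.

Let $f=t2^{-l/2}\sum\phi_j$, where the sum runs over a proportion $\pi$ of the indices of level $l$. Both (\ref{MA}) and (\ref{MB}) give
\begin{equation}\label{lev}
M_p(f)\asymp t2^{ls}\max\{\pi^v,2^{-lv}\}.
\end{equation}
Let $v'>v$ be the value of $v$ for $p'$. If $v'\le0$, take $\pi=2^{-l}$. If $v'>0$, take $\pi=2^{-\lfloor\eps l\rfloor}$ with $0<\eps<\min\{1,s/v'\}$. In both cases put $t=2^{-ls}\pi^{-v'}$. As $l\to\infty$ we have $t\to0$, $M_{p'}(f)\asymp1$ and $M_p(f)\ge c\pi^{v-v'}\to\infty$. The parts of these functions form the required admissible set.
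\end{proof}

Formula (\ref{lev}) also explains why we did not require convexity. Take one multiple of each wavelet of level $l$, normalized so that $M_p=1$. The average of these $2^l$ functions has $M_p\ge c2^{l(v-1)}$. So for $v>1$ the convex hull of a maxiset lies in no maxiset. For the Kolmogorov test with $q=2$ this happens when $r>1/4$.

\begin{proof}[Proof of Theorem \ref{tdec}]
For $p=2$, let $f_1$ consist of the terms with $j\le n^{1/2-r}/\delta$, as in \cite{er17}. Then $M_2(f_1)\le C_\delta$ and $\|f_2^{(-1)}\|\le C\delta n^{-1/2}$.

Let $p>2$. Then $\gamma\ge1$, $x_j=j^{-\gamma/2}|\theta_j|$ and $2v-1=s(1-2/p)>0$. Let $I_j^{**}$ be the set of points within distance $A/j$ of $I_j^*$. For $\lambda>0$ put
$$
J=\{j:\|f\one_{I_j^{**}}\|>\lambda j^{\gamma/2}\},\qquad f_1=\sum_{j\in J}\theta_j\phi_j,\qquad f_2=f-f_1 .
$$
Lemma \ref{lsel}(a), applied to the intervals $I_j^{**}$, gives $\mu(J)\le C\|f\|^2/\lambda^2$. For $J'\subset J$ we have $\min_{J'}x_j\le\|f\|\mu(J')^{-1/2}$. Hence
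$$
M_p(f_1)\le C\|f\|^{2v}\lambda^{1-2v}.
$$
Next we show that
$$
\|f_2^{(-1)}\|_p\le C\lambda^{1-2/p}\|f\|^{2/p}.
$$
For $p<\infty$ this is (\ref{prim}), because $x_j\le\lambda$ for $j\notin J$. For $p=\infty$ we have $\gamma=1$. Fix a point $t$ and let $i$ be the smallest index outside $J$ with $t\in I_i^*$; if there is none, then $f_2^{(-1)}(t)=0$. Every $j\ge i$ with $t\in I_j^*$ satisfies $I_j^*\subset I_i^{**}$, and so $|\theta_j|\le\lambda i^{1/2}$. There are $O(1)$ such $j$ on each level. Thus $|f_2^{(-1)}(t)|\le A\lambda i^{1/2}\sum j^{-1/2}\le C\lambda$, the sum being over these $j$.

Take $\lambda=\delta\rho^{2v/(2v-1)}$. Then $M_p(f_1)\le C_\delta$. Since $2v/s+2/p=1/\vartheta$, we also get $\|f_2^{(-1)}\|_p\le C\delta^{1-2/p}n^{-1/2}$. It remains to choose $\delta$ small.
\end{proof}

\end{document}
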